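# A converse to the perturbed anchor technique for iterative schemes with arbitrary real coefficients in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study iterative schemes in which each iterate is the starting point minus a linear combination of earlier residuals, with arbitrary prescribed real coefficients. Suppose that the iterates converge strongly to a solution for every sequence of firmly nonexpansive mappings satisfying the usual demiclosedness condition. We prove that the limit is then always the limit of the projections of explicit anchors onto the solution set, and that these projections converge at a rate independent of the problem. If the scheme is stable and its coefficients have column limits, strong convergence for smooth convex minimization already forces an anchor. Finally, let a scheme with arbitrary coefficients converge strongly for smooth convex minimization under all errors that are summable with given weights. Then its residuals fail to be summable with those weights on some one-dimensional problem with finitely many errors.

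**Keywords :** Hilbert space; Strong convergence; Resolvent; Halpern iteration; Inertial method; Perturbation

**2000 Mathematics Subject Classification :** 47H05; 47H09; 47J25; 90C25

## 1 Introduction

All Hilbert spaces in this paper are real and separable. We write $F(T)$ for the fixed point set of $T$ and $P_\Omega$ for the projection onto a closed convex set $\Omega$. A mapping $T:H\to H$ is *firmly nonexpansive* if
$$\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle,\quad\forall x,y\in H.$$
These mappings are exactly the resolvents $J^B_\lambda=(I+\lambda B)^{-1}$ of maximal monotone operators. We call $f:H\to\mathbb R$ *smooth convex* if it is convex, attains its minimum and has a $1$-Lipschitz gradient. In that case $I-\nabla f$ is firmly nonexpansive [3].

**Definition 1.1.** A sequence $\{T_n\}$ of firmly nonexpansive mappings is *regular* if $\Omega:=\bigcap_nF(T_n)\ne\emptyset$ and $\Omega$ contains all weak cluster points of every bounded sequence $\{z_n\}$ with $z_n-T_nz_n\to0$.

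This is condition (Z) of [2]. By the demiclosedness principle, a constant sequence with a fixed point is regular.

The methods of Mann [15] and Rockafellar [16] converge weakly but may fail to converge strongly [4, 11, 12, 14]. In 2026, the same failure was established for Cesàro means of firmly nonexpansive iterates [5], for the Douglas–Rachford algorithm with normal cones [6] and for FISTA [10].

The standard remedy is Halpern's anchor [13]; see [7] for a recent account. Following Takahashi, Takahashi and Toyoda [18], Sunthrayuth and Kumam [17] used it for the sum of two monotone operators, and they allowed the anchor to be perturbed.

**Theorem SK** *Let $K\subset H$ be closed and convex, $A:K\to H$ be $\nu$-inverse strongly monotone, $B$ be maximal monotone with domain in $K$, and $S:K\to K$ be nonexpansive, with $\Omega=F(S)\cap(A+B)^{-1}0\neq\emptyset$. Let*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^B_{\lambda_n}\big(\alpha_nu_n+(1-\alpha_n)x_n-\lambda_nAx_n\big).$$
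*Assume that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\lambda_{n+1}-\lambda_n\to0$. Assume also that $\beta_n$ stays in a compact subset of $(0,1)$, and that $\lambda_n$ and $\lambda_n/(1-\alpha_n)$ stay in a compact subset of $(0,2\nu)$. If $u_n\to u'$, then $x_n\to P_\Omega u'$.*

Could some other arrangement of inertia, relaxation and averaging give strong convergence by a different mechanism? To answer this, we allow arbitrary coefficients. For a real array $h=(h_{nk})_{0\le k<n}$, consider
$$x_n=x_0-\sum_{k<n}h_{nk}g_k,\qquad g_k=x_k-T_kx_k.\tag{1.1}$$
Every point at which a mapping is evaluated counts as an iterate. Every scheme that forms prescribed affine combinations of $x_0$ and earlier values $T_kx_k$ has this form. The framework is that of Drori and Teboulle [9]; weak convergence of affine schemes was studied by Combettes and Glaudin [8].

**Definition 1.2.** The array $h$

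- has *property* (SC) if (1.1) converges strongly to a point of $\Omega$ for every regular sequence and every $x_0$, in every Hilbert space;
- has *property* (SG) if this holds whenever $T_n\equiv I-\nabla f$ with $f$ smooth convex;
- is *stable* if there is $C\ge1$ such that $\|x_n-p\|\le C\|x_0-p\|$ for all $n$, all sequences of firmly nonexpansive mappings and all common fixed points $p$.

Clearly (SC) implies (SG). Halpern's scheme has (SC) [2], and all schemes built from convex combinations are stable. When the *column limits* $h_k=\lim_nh_{nk}$ exist, we define the *anchors*
$$u_m=x_0-\sum_{k<m}h_kg_k.\tag{1.2}$$

Our main result, Theorem 3.6, is a converse to results such as Theorem SK. If $h$ has (SC), then the column limits exist and, for every regular sequence,
$$\Big\|\lim_{n\to\infty}x_n-P_\Omega u_m\Big\|\le\rho_m\operatorname{dist}(x_0,\Omega),$$
where $\rho_m\to0$ depends only on $h$. Thus, to any accuracy, the scheme computes the projection of a point that was determined in a fixed number of initial steps. No sign or size condition is placed on the coefficients.

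For stable arrays with column limits, (SG) already forces an anchor (Theorem 3.3). Theorem 3.7 needs no stability, but it assumes tolerance to errors. It shows that the slow convergence of Halpern's scheme on easy problems cannot then be removed.

The counterexamples cited above concern individual methods. We borrow from them, in particular from [11, 14], the idea of making an orbit drift slowly near a sphere. The conditions we obtain are necessary; we do not claim that they are sufficient.

## 2 Preliminaries

Put $h_{nk}=0$ for $k\ge n$.

**Definition 2.1.** A *trajectory* is a sequence of pairs $(x_n,g_n)$ in a Hilbert space with $x_n=x_0-\sum_{k<n}h_{nk}g_k$. Its *slack* at $p$ is
$$s_n(p)=\langle g_n,x_n-p\rangle-\|g_n\|^2.$$
The trajectory is *admissible at $p$* if $s_n(p)\ge0$ for all $n$.

The iterates (1.1) are admissible at every common fixed point. Conversely, if $s_n\ge0$ on a closed convex set $D$ containing $x_n-g_n$, then $P_Dx_n=x_n-g_n$. Taking $D=\{s_n\geq0\}$, we see that stability applies to all admissible trajectories.

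Admissibility at $p$ gives $\|g_n\|\le\|x_n-p\|$ and $s_n(p)\le\frac14\|x_n-p\|^2$. We *stop* a trajectory at $m$ by replacing $g_k$ with $0$ for $k\ge m$. This preserves admissibility and does not change $x_0,\dots,x_m$.

For a real sequence $\theta$, let
$$(h\theta)_n=\sum_{k<n}h_{nk}\theta_k,\qquad\|\theta\|_h=\sup_n\big(|(h\theta)_n|+|\theta_n|\big).$$
We write $\mathbf 1_{\ge m}\theta$ for $\theta$ with its terms of index less than $m$ replaced by $0$. The trajectory *driven by* $\theta$ has $x_n=(h\theta)_n$ and $g_n=-\theta_n$. Its slack is
$$s_n(p)=\theta_n\big(p-(h\theta)_n-\theta_n\big).\tag{2.1}$$
Slacks add over orthogonal coordinates.

**Lemma 2.2.** *Let $h$ be stable, and put $C_1=7C^2$.*

(i) *$|h_{nk}|\le C+1$ for all $n,k$.*

(ii) *If $|\phi_n|\le\theta_n$ for all $n$, then $\|\phi\|_h\le C_1\|\theta\|_h$.*

(iii) *If a trajectory is admissible at $p$, then $\|s(p)\|_h\le3C^2\|x_0-p\|^2$.*

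(iv) *If the column limits exist and $\theta\ge0$, then $\sum_k|h_k|\theta_k\le C_1\|\theta\|_h$.*

*Proof.* (i) The trajectory driven by the $k$th unit sequence is admissible at $1$. Hence $|h_{nk}-1|\le C$.

(ii) We may assume $\|\theta\|_h=1$. Put $\kappa=1/(3C)$ and suppose that $|(h\phi)_k|\le6C^2$ for $k<n$. Consider the trajectory in $\mathbb R^2$ driven by $(\theta,\kappa\phi)$ and stopped at $n$. By (2.1), its slack at $(2,0)$ at time $k<n$ is at least $\theta_k(1-\kappa^2(6C^2+1))\ge0$. Stability gives $\kappa|(h\phi)_n|\le2C$, that is, $|(h\phi)_n|\le6C^2$. The assertion follows by induction.

(iii) We may assume $p=0$ and $\|x_0\|\le1$, so that $s_k:=s_k(0)\le C^2/4$. Put $\kappa=1/(2C)$ and suppose that $|(hs)_k|\le2C^2$ for $k<n$. Adjoin a coordinate driven by $\kappa s$, and stop at $n$. The new slack at the origin is $s_k\big(1-\kappa^2((hs)_k+s_k)\big)\ge0$ for $k<n$. Hence $\kappa|(hs)_n|\le C$, and induction applies again.

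(iv) Apply (ii) with $\phi_k=\operatorname{sign}(h_k)\theta_k$ for $k<m$ and $\phi_k=0$ otherwise. Let $n\to\infty$ and then $m\to\infty$. $\square$

The next lemma replaces the positivity of the coefficients.

**Lemma 2.3.** *Let $h$ be stable. There is a sequence $\delta_m\to0$ such that*
$$\limsup_n\,(h\theta)_n\ge-\delta_m\|\theta\|_h$$
*whenever $\theta\ge0$, $\theta_n\to0$, $\|\theta\|_h<\infty$ and $\theta_k=0$ for $k<m$.*

*Proof.* Otherwise, for some $\varepsilon>0$, there are such sequences of norm $1$ that start arbitrarily late and satisfy $(h\theta)_n<-\varepsilon$ eventually. Given $M$, choose $M$ of them, $\theta^1,\dots,\theta^M$. Let each start so late that, from its start on, all its predecessors satisfy $(h\theta^l)_n<-\varepsilon$ and $\theta^l_n\le1/M$.

Their sum $\theta$ satisfies $(h\theta)_n+\theta_n\le2$ for all $n$. By (2.1), it drives a trajectory admissible at $2$, so $|(h\theta)_n-2|\le2C$. But $(h\theta)_n<-M\varepsilon$ eventually, which is impossible for large $M$. $\square$

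Let $\varphi_t\in L^2(\mathbb R)$ be the normalized function proportional to $r\mapsto e^{-2(r-t)^2}$. Then $\langle\varphi_s,\varphi_t\rangle=e^{-(s-t)^2}$. For $j\geq0$, put $t_j=\sum_{i=1}^j1/i$.

**Lemma 2.4.** (i) *Let $D_j$ be the closed convex cone generated by $\{\varphi_t:t\ge t_j\}$. Then $\bigcap_jD_j=\{0\}$. For each $y\in D_j$ there is a unit vector $p\in D_{j+1}$ with $\langle y,p\rangle\ge e^{-1/(j+1)^2}\|y\|$.*

(ii) *The points $z_j=\exp(-2\sum_{i=1}^ji^{-2})\varphi_{t_j}$ have no strongly convergent subsequence, and*
$$\langle z_j-z_{j-1},z_j\rangle<0\le\langle z_j-z_{j-1},z_k\rangle,\quad k>j\geq1.$$

*Proof.* (i) For $y\in D_j$ and $t\le t_j$, we have $0\le\langle y,\varphi_t\rangle\le e^{-(t_j-t)^2}\langle y,\varphi_{t_j}\rangle$, as one checks on the generators. So a point of $\bigcap_j D_j$ is orthogonal to every $\varphi_t$, and hence is $0$.

Let $y=\sum a_i\varphi_{r_i}$ be a finite sum with $a_i\ge0$, and let $y'$ be its translate by $\tau=1/(j+1)$. Then $\|y'\|=\|y\|$ and
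$$\langle y,y'\rangle=e^{-\tau^2}\sum_{i,l}a_ia_le^{-(r_i-r_l)^2}\cosh\big(2\tau(r_i-r_l)\big)\ge e^{-\tau^2}\|y\|^2.$$
This extends to $D_j$ by continuity. For $y\neq0$, take $p=y'/\|y\|$.

(ii) The sequence is weakly null and its norms have a positive limit. The number $\langle z_j-z_{j-1},\varphi_{t_j+s}\rangle$ is a positive multiple of $e^{-2/j^2}-e^{-2s/j-1/j^2}$. This is negative for $s=0$ and nonnegative for $s\ge1/(2j)$. $\square$

## 3 Main Results

### 3.1 Existence of an anchor

**Definition 3.1.** An array with column limits is *anchored* if there is a sequence $\alpha_k\ge0$, called a sequence of *anchor weights*, such that
$$\alpha_k\to0,\qquad\sum_k|h_k|\alpha_k<\infty,\qquad\lim_{n\to\infty}\sum_{k<n}(h_{nk}-h_k)\alpha_k=1.\tag{3.1}$$

For a stable array, Lemma 2.2(i) and dominated convergence show that $\sum\alpha_k=\infty$. So Halpern's two conditions are part of (3.1).

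For example, let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The scheme $x_{n+1}=\alpha_nx_0+(1-\alpha_n)T_nx_n$ has $h_k=0$ and anchor weights $\alpha_k/(1-\alpha_k)$. If the term $\alpha_nx_0$ is replaced by $\alpha_nu_n$, where $u_n=x_0-\sum_{k<n}c_kg_k$ is a perturbed anchor, then $h_k=c_k$. In this case (1.2) recovers exactly the perturbed anchors.

**Lemma 3.2.** (i) *An array with* (SC) *is stable and has column limits.*

(ii) *A stable array with* (SG) *whose rows $(h_{nk})_{k\ge0}$, $n\ge0$, are pairwise distinct has column limits.*

*Proof.* (i) Suppose that $h$ is not stable. For each $i$ there is a trajectory admissible at $0$ with $\|x^i_0\|\le2^{-i}$ and $\|x^i_{n_i}\|\ge i$ for some $n_i$. Let $T^i_n$ be the projection onto $\{s^i_n\ge0\}$ for $n<n_i$, and let $T^i_n=0$ for $n\ge n_i$. The direct sums $T_n=\bigoplus_iT^i_n$ form a regular sequence with $\Omega=\{0\}$. The iterates from $(x_0^i)_i$ are unbounded, which contradicts (SC).

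Now fix $k$ and put $\eta=1/(C+1)$. In $\mathbb R^2$, let $x_0=(2,0)$ and $\Omega=\{0\}\times[-1,1]$. Take $T_n=I$ for $n<k$ and $T_n=P_\Omega$ for $n>k$. Let $T_k$ be the projection onto $\{(a,b):a+b\le2-2\eta\}$. This sequence is regular, and $g_k=(\eta,\eta)$. By Lemma 2.2(i) and induction, the second coordinate of $x_n$ is $-\eta h_{nk}$. Hence $h_{nk}$ converges.

(ii) On $\ell^2$, fix $x_0\neq0$. We construct $f_0=\frac14\|\cdot\|^2+\sum_n\psi_n$ so that $x_0,g_0,g_1,\dots$ are linearly independent. If $x_0,g_0,\dots,g_{n-1}$ are independent, then $x_n\notin\{0,x_0,\dots,x_{n-1}\}$, because the rows are distinct. Choose a $C^2$ function $\psi_n$ that vanishes near these points, has $\|\nabla^2\psi_n\|\le2^{-n-3}$, and makes $g_n$ independent of the earlier vectors.

Then $\frac14I\le\nabla^2f_0\le\frac34I$ and $\nabla f_0(0)=0$. By (SG), $x_n\to0$, so each $x_k$ is isolated in $\{0,x_0,x_1,\dots\}$.

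Fix $k$. Take a $C^2$ function $\psi$ with bounded first and second derivatives such that $\psi(x_k)=1$, $\nabla\psi(x_k)=0$, and $\psi=0$ near $0$ and the other iterates. Take a convex $C^2$ function $\Phi$ on $\mathbb R$ with $\Phi',\Phi''$ bounded, $\Phi=0$ on $(-\infty,\frac12]$ and $\Phi'(1)=1$. For small $\eta>0$,
$$f(x,r)=f_0(x)+\eta\,\Phi(\psi(x)+r)$$
is smooth convex, with minimizer $(0,0)$. If also $\eta(C+1)\le\frac12$, its iterates from $(x_0,0)$ are $(x_n,-\eta h_{nk})$. Now (SG) gives the assertion. $\square$

**Theorem 3.3.** *A stable array with column limits and property* (SG) *is anchored.*

*Proof.* First, let $\theta\ge0$ be a null sequence such that $(h\theta)_n$ converges. By Lemma 2.2(iv), $\sum|h_k|\theta_k<\infty$. Applying Lemmas 2.3 and 2.2(ii) to $\mathbf 1_{\ge m}\theta$ and letting $m\to\infty$, we get $\lim_n(h\theta)_n\ge\sum_kh_k\theta_k$. If this inequality is strict, a multiple of $\theta$ satisfies (3.1). So, if $h$ is not anchored,
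$$\lim_n(h\theta)_n=\sum_kh_k\theta_k\quad\text{for every such }\theta.\tag{3.2}$$

Assuming (3.2), we contradict (SG). Let $x_0=\varphi_0$. We choose $\gamma_i\in(0,2^{-i}]$ inductively and put
$$f_j=\sum_{i=1}^j\frac{\gamma_i}2\operatorname{dist}(\cdot,D_i)^2,\qquad f_0=0.$$
Let $(x^j_n,g^j_n)$ be the trajectory of $I-\nabla f_j$. By (SG), $x_n^j\to y_j\in D_j$ and $g^j_n\to0$. Since the cones decrease, $\langle\nabla f_j(x),p\rangle\le0$ for all $x$ and all $p\in D_j$.

Suppose that $\gamma_1,\dots,\gamma_j$ have been chosen and $y_j\ne0$. Take $p\in D_{j+1}$ from Lemma 2.4(i) for $y=y_j$. Put
$$\theta_n=-\langle g^j_n,p\rangle\ge0,\qquad\theta_n'=-\langle g_n^{j+1},p\rangle\ge0.$$
Whatever the value of $\gamma_{j+1}$, we have $(h\theta')_n=\langle x_n^{j+1}-x_0,p\rangle$. Stability at $0$ therefore gives $\|\theta'\|_h\le3C$.

Let $\varepsilon>0$. By (3.2), we can choose $m$ with $3CC_1\delta_m\le\varepsilon$ and
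$$\langle x_0,p\rangle+\sum_{k<m}h_k\theta_k\ge\langle y_j,p\rangle-\varepsilon.$$
Finitely many iterates depend continuously on $\gamma_{j+1}$. So, for all small $\gamma_{j+1}$, we have $\sum_{k<m}h_k\theta'_k\ge\sum_{k<m}h_k\theta_k-\varepsilon$. Lemma 2.3 then yields
$$\langle y_{j+1},p\rangle=\langle x_0,p\rangle+\sum_{k<m}h_k\theta'_k+\lim_n\,(h\mathbf 1_{\ge m}\theta')_n\ge\langle y_j,p\rangle-3\varepsilon.$$
Taking $\varepsilon$ small, we obtain $\|y_{j+1}\|\ge e^{-2/(j+1)^2}\|y_j\|$. Hence $\|y_j\|\ge c:=e^{-\pi^2/3}$ for all $j$.

During the induction, choose $n_j>n_{j-1}$ with $\|x^j_{n_j}\|\geq c/2$. Take $\gamma_{j+1}$ so small that, in addition, $\|x_n^{j+1}-x_n^j\|\le2^{-j-3}c$ for $n\le n_j$. The function $f=\lim f_j$ is smooth convex, and its only minimizer is $0$. Its iterates are $x_n=\lim_jx^j_n$, and they satisfy $\|x_{n_j}\|\ge c/4$. This contradicts (SG). $\square$

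### 3.2 Identification of the limit

A single sequence of anchor weights controls the lasting effect of all late steps.

**Lemma 3.4.** *If $h$ is stable and anchored, there is a sequence $\varepsilon_m\to0$ such that*
$$\sum_{k\ge m}|h_k|\theta_k\le\varepsilon_m\|\theta\|_h\quad\text{for all }\theta\ge0\text{ with }\|\theta\|_h<\infty.\tag{3.3}$$

*Proof.* Split $\theta$ according to the sign of $h_k$, and truncate it. By Lemma 2.2(ii), it suffices to show that $\sum h_k\theta_k\to0$ uniformly over finitely supported $\theta\ge0$ with $\|\theta\|_h\le1$, as the start of the support tends to infinity. Lemma 2.3 gives the lower bound. Suppose that, for some $\varepsilon>0$, there are arbitrarily late such sequences with $\sum h_k\theta_k>\varepsilon$.

Let $\alpha$ be a sequence of anchor weights and $L=C_1\|\alpha\|_h$. By (3.1),
$$\ell_m:=\lim_n\,(h\mathbf 1_{\ge m}\alpha)_n=1+\sum_{k\ge m}h_k\alpha_k.$$
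Fix $M$, and choose $m_1$ with $\sum_{k\ge m_1}|h_k|\alpha_k\le1/(2M)$. Given $m_i$, take one of the supposed sequences $\theta^i$ that vanishes before $m_i$. Put
$$\phi^i=\theta^i-c_i\mathbf 1_{\ge m_i}\alpha,\qquad c_i=\ell_{m_i}^{-1}\sum_kh_k\theta^i_k\in(0,2].$$
Then $\|\phi^i\|_h\le1+2L$, and both $\phi_n^i$ and $(h\phi^i)_n$ tend to $0$. Choose $m_{i+1}>m_i$ so that $|(h\phi^i)_n|+|\phi^i_n|\le1/M$ for $n\ge m_{i+1}$.

The sum $\phi=\phi^1+\dots+\phi^M$ satisfies
$$\|\phi\|_h\le L':=2+2L,\qquad\phi\ge-2M\alpha.$$
Consider the trajectory in $\mathbb R^2$ driven by $(\phi,\sqrt M\alpha)$, and let $p=(L',(4L'+L)\sqrt M)$. By (2.1), the first coordinate contributes at least $-4L'M\alpha_n$ to the slack at $p$. The second contributes at least $4L'M\alpha_n$. So the trajectory is admissible at $p$.

Stop it at a time $N$ beyond the supports of all the $\theta^i$. Its first coordinate then tends to $\sum_{k<N}h_k\phi_k\ge M\varepsilon-1$. Stability gives
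$$M\varepsilon-1\le(C+1)\|p\|=O(\sqrt M),$$
which fails for large $M$. $\square$

**Theorem 3.5.** *Let $h$ be stable and anchored. There is a sequence $\rho_m\to0$, depending only on $h$, with the following property. For every sequence of firmly nonexpansive mappings with $\Omega=\bigcap_nF(T_n)\ne\emptyset$, the strong limit $q=\lim_mP_\Omega u_m$ exists and*
$$\|q-P_\Omega u_m\|\le\rho_m\operatorname{dist}(x_0,\Omega).\tag{3.4}$$
*If moreover $x_n\to x^*\in\Omega$, then $x^*=q$ in each of the following cases.*

(a) *$\Omega$ has an interior point. In this case $u_m$ converges strongly to some $u'$, and $x^*=P_\Omega u'$.*

(b) *$H$ is finite-dimensional and $T_n\equiv T$ is piecewise affine.*

(c) *$h$ has* (SC).

*Proof.* Put $\Delta=\operatorname{dist}(x_0,\Omega)$ and $p_m=P_\Omega u_m$. The point $u_m$ is the limit of the trajectory stopped at $m$. Hence $\|u_m-P_\Omega x_0\|\le C\Delta$, and so $\|x_0-p_m\|\le2C\Delta$. For $m<l$, firm nonexpansiveness of $P_\Omega$, (3.3) and Lemma 2.2(iii) give
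$$\|p_m-p_l\|^2\le\langle u_m-u_l,p_m-p_l\rangle=\sum_{m\le k<l}h_k\big(s_k(p_l)-s_k(p_m)\big)\le24C^4\varepsilon_m\Delta^2.$$
This proves (3.4) with $\rho_m=5C^2\sqrt{\varepsilon_m}$.

Next, suppose that $x_n\to x^*\in\Omega$ and $x^*\ne q$. Then $g_n\to0$. Put
$$\theta_k=\langle g_k,q-x^*\rangle=s_k(x^*)-s_k(q),\qquad\sigma_k=\max\{\theta_k,0\}.$$
The null sequences $\sigma$ and $\sigma-\theta$ are nonnegative and are bounded termwise by $s(x^*)$ and $s(q)$, respectively. By Lemma 2.2, their norms are finite. Moreover,
$$\lim_n\,(h\mathbf 1_{\ge m}\theta)_n=\langle u_m-x^*,q-x^*\rangle.$$
Since $\langle u_m-x^*,p_m-x^*\rangle\ge\|p_m-x^*\|^2$, the lower limit of the right side as $m\to\infty$ is at least $\|q-x^*\|^2$. Applying Lemma 2.3 to $\mathbf 1_{\geq m}(\sigma-\theta)$, we find $c>0$ such that
$$\limsup_n\,(h\mathbf 1_{\ge m}\sigma)_n>c\quad\text{for all large }m.\tag{3.5}$$
We show that (3.5) is impossible in each case.

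(a) Let $\Omega$ contain the closed ball with centre $p$ and radius $r>0$. Admissibility on this ball gives
$$r\|g_k\|\le s_k(p).\tag{3.6}$$
Hence $\sum|h_k|\|g_k\|<\infty$, and $u_m$ converges. Also $\sigma_k\le s_k(x^*)\le r^{-1}\|x_k-x^*\|s_k(p)$. By Lemma 2.2, $\|\mathbf 1_{\ge m}\sigma\|_h\to0$, contrary to (3.5).

(b) The mapping $G=I-T$ is positively homogeneous about $x^*$ in a neighbourhood of $x^*$. So, for large $k$ and $0<\tau\le1$, we have $G(x^*+\tau(x_k-x^*))=\tau g_k$. Monotonicity and $Gq=0$ give $\langle g_k,x^*+\tau(x_k-x^*)-q\rangle\ge0$. Letting $\tau\to0$, we get $\sigma_k=0$ for all large $k$, contrary to (3.5).

(c) We define $\phi$ to equal $\sigma$ on intervals $[m_i,l_i)$ and to be $0$ elsewhere. Choose $m_1$ so large that (3.5) holds for $m\ge m_1$ and $\sum_{k\ge m_1}|h_k|\sigma_k<c/4$.

Given $m_i$, choose $l_i>m_i$ with $(h\mathbf 1_{\ge m_i}\sigma)_{l_i}>c$. Then choose $m_{i+1}>l_i$ so that the first $i$ intervals contribute less than $c/4$ in absolute value to $(h\phi)_n$ for all $n\ge m_{i+1}$. We obtain $(h\phi)_{m_i}<c/4$ and $(h\phi)_{l_i}>3c/4$. So $(h\phi)_n$ does not converge, although $L:=\|\phi\|_h<\infty$.

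Take $\kappa>0$ with $2\kappa^2L\le1$. Adjoin to $(x_n,g_n)$ a coordinate driven by $\kappa\phi$, and call the result $(\tilde x_n,\tilde g_n)$. Its slack at any point of the segment $\Sigma=\{x^*\}\times[-\kappa L,\kappa L]$ is at least $s_n(x^*)-2\kappa^2L\phi_n\ge0$.

Let $\tilde T_n$ be the projection onto the convex hull of $\Sigma\cup\{\tilde x_n-\tilde g_n\}$. Then $\tilde T_n\tilde x_n=\tilde x_n-\tilde g_n$. Since $\operatorname{dist}(\tilde x_n-\tilde g_n,\Sigma)\to0$, the sequence $\{\tilde T_n\}$ is regular, with common fixed point set $\Sigma$. Its iterates $\tilde x_n$ do not converge, contrary to (SC). $\square$

Lemma 3.2(i) and Theorems 3.3 and 3.5 together give the main result.

**Theorem 3.6.** *Let $h$ be any real array with property* (SC). *Then $h$ is stable and anchored. There is a sequence $\rho_m\to0$, depending only on $h$, such that for every regular sequence and every $x_0$, the limit $x^*$ of* (1.1) *satisfies*
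$$\Big\|x^*-P_\Omega\Big(x_0-\sum_{k<m}h_kg_k\Big)\Big\|\le\rho_m\operatorname{dist}(x_0,\Omega),\quad\forall m\geq0.$$

We assert convergence of the anchors themselves only in case (a) of Theorem 3.5. We do not know whether (SG) can replace (SC) in case (c) when $T_n\equiv I-\nabla f$.

### 3.3 Schemes with errors

We now drop stability. Consider
$$x_n=x_0-\sum_{k<n}h_{nk}\big(\nabla f(x_k)+e_k\big).\tag{3.7}$$
Given weights $\omega_n>0$, put $\|e\|_\omega=\sum_n\omega_n\|e_n\|$. For $0\le\gamma\le1$, let $\chi_\gamma(\xi)=\frac\gamma2(-\xi)_+^2$ on $\mathbb R$. For this function, the residuals of the gradient method decay geometrically after the last error.

**Theorem 3.7.** *Let $h$ be any real array. Suppose that* (3.7) *converges strongly to a minimizer for every smooth convex $f$ on every Hilbert space, every $x_0$ and every $e$ with $\|e\|_\omega<\infty$. Then there are arbitrarily small $\gamma>0$ for which, with $f=\chi_\gamma$, some $x_0\in\mathbb R$ and some finitely supported $e$,*
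$$\sum_n\omega_n|f'(x_n)|=\infty.$$

*Proof.* First, there is a constant $C$ such that
$$|x_n|\le C(|x_0|+\|e\|_\omega)\quad\text{for }f=\chi_\gamma,\ 0\le\gamma\le1.\tag{3.8}$$
Otherwise, by homogeneity, there would be such problems with $|x_0^i|+\|e^i\|_\omega\le2^{-i}$ and $\sup_n|x_n^i|\ge i$. Their direct sum would contradict the hypothesis.

Suppose that the conclusion fails for all sufficiently small $\gamma$. Work in $H=L^2(\mathbb R)\oplus\ell^2$, with $x_0=z_0$ from Lemma 2.4. A *wall* is a function $x\mapsto\chi_\gamma(\langle d,x\rangle-b)$ with $\|d\|=1$ and $b<0$. A *configuration* consists of a finite sum $f$ of walls and a finitely supported $e$, such that the limit $y$ of (3.7) has a positive *margin* $\langle d_i,y\rangle-b_i$ at each wall. The sequence $F_n=\nabla f(x_n)+e_n$ is then finitely supported.

**Step 1. Adding one wall.** Take a configuration and a unit vector $d$ with $\langle d,y\rangle<0$. Put
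$$a=|\langle d,x_0\rangle|+\sum_n\omega_n|\langle d,F_n\rangle|.$$
Assume that $3Ca|\langle d_i,d\rangle|$ is less than the margin at wall $i$, for each $i$. We claim that, for any $\eta>0$ and $N$, we can add a wall with normal $d$ and $\gamma<\eta$ to obtain a configuration with
$$\|e'-e\|_\omega<\eta,\qquad\|x_n'-x_n\|<\eta\ \ (n\le N),\qquad F_n'-F_n\in\mathbb Rd,$$
$$y'=y+\tau d,\qquad|\langle d,y\rangle|-\eta\le\tau\le3Ca.\tag{3.9}$$

Let $\xi_n$ be the scalar iterates for $\chi_\gamma$, with starting point $\langle d,x_0\rangle$ and errors $\langle d,F_n\rangle$. Put $\theta_n=\gamma(-\xi_n)_+$. Then
$$\xi_n=\langle d,x_n\rangle+(h\theta)_n,\qquad\lim_n\xi_n\ge0,\qquad\|\theta\|_\omega<\infty.$$
By (3.8), $|\xi_n|\le Ca$ and $|\langle d,x_n\rangle|\le Ca$. In particular, $a>0$, $\theta_n\le\gamma Ca$ and $|(h\theta)_n|\le2Ca$.

Given $0<\beta<\min\{\eta,Ca\}$, choose $m$ with $C\|\mathbf 1_{\ge m}\theta\|_\omega<\beta$. Let $\theta'=\theta-\mathbf 1_{\ge m}\theta$. Use the wall with $b=-\beta$, let $f'$ be the new sum, and set
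$$F'_n=F_n-\theta_n'd,\qquad x_n'=x_n+(h\theta')_nd,\qquad e_n'=F_n'-\nabla f'(x_n').$$
These are the iterates (3.7) for $(f',e')$. The hypothesis with $f=0$ shows that $(h\theta')_n$ converges. By (3.8) with $\gamma=0$,
$$\sup_n|(h\theta')_n-(h\theta)_n|<\beta.$$
This gives (3.9), the bound $|(h\theta')_n|\le3Ca$, and a positive margin at every wall. Hence $e'$ is finitely supported.

It remains to estimate $e'-e$. By the assumption on the margins, the gradients of the old walls vanish at both $x_n$ and $x'_n$ for $n\ge N_0$, where $N_0$ is independent of $\gamma$, $\beta$ and $m$. For $n\le\max\{N,N_0\}$, we have $x_n'-x_n=O(\gamma)$. So the old walls contribute $O(\gamma)$ to $\|e'-e\|_\omega$.

The number $\gamma(-\beta-\langle d,x_n'\rangle)_+$ differs from $\theta'_n$ by at most $\min\{\theta_n,\gamma\beta\}$ for $n<m$, and by at most $\theta_n$ for $n\ge m$. Therefore the new wall contributes at most
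$$\sum_n\omega_n\min\{\theta_n,\gamma\beta\}+\|\mathbf 1_{\ge m}\theta\|_\omega.$$
Choosing first $\gamma$, then $\beta$ and then $m$ proves the claim.

**Step 2. Following the points $z_j$.** By Lemma 2.4(ii), $\langle z_j-z_{j-1},z_k-z_j\rangle$ is bounded below by a positive number, uniformly in $k>j$. Since the $z_j$ are bounded, there are positive numbers $r_j\to0$ with the following property. Whenever $\|X_j-z_j\|\le r_j$ for all $j$, the unit vectors $w_j=(z_j-X_{j-1})/\|z_j-X_{j-1}\|$ are well defined and satisfy
$$\langle w_j,z_j\rangle<0,\qquad\langle w_j,X_k-X_j\rangle\ge0\quad(k>j).\tag{3.10}$$

Start with $f=0$, $e=0$ and $X_0=z_0$. In round $j$, we move the $L^2$-component $X$ of the limit $y$ from $X_{j-1}$ along $w_j$, to a point $X_j$ within $r_j$ of $z_j$.

Put $\ell=\|z_j-X_{j-1}\|$. Let $a_j$ be the number $a$ of Step 1 for $d=w_j$, computed at the start of the round. Let $\mu>0$ be a lower bound for the margins that the existing walls had at the ends of their own rounds. Choose an integer $R$ with $3Ca_j/R<\min\{\mu,r_j\}$.

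Take an $(R-1)$-dimensional subspace of $\ell^2$ orthogonal to those used in earlier rounds. In its sum with $\mathbb Rw_j$, choose an orthonormal basis $v_1,\dots,v_R$ with $\langle v_l,w_j\rangle=R^{-1/2}$. We apply Step 1 with $d=v_1,v_2,\dots$ in turn.

Because the $v_l$ are mutually orthogonal, at each application
$$a=a_j/\sqrt R,\qquad\langle v_l,y\rangle=\langle w_j,X_{j-1}\rangle/\sqrt R<-\ell/\sqrt R.$$
The walls of the present round impose no restriction, since their normals are orthogonal to $v_l$. For a wall with normal $d$ from round $i<j$, we have $3Ca|\langle d,v_l\rangle|\le3Ca_j/R<\mu$. Since the end of round $i$, its margin has changed by a positive multiple of $\langle w_i,X-X_i\rangle$. By (3.10) and convexity, this is nonnegative as long as $X$ lies between $X_{j-1}$ and $z_j+r_jw_j$. So Step 1 applies.

For small $\eta$, each application advances $X$ along $w_j$ by at least $\ell/R$ and at most $3Ca_j/R<r_j$. Thus $X$ reaches or passes $z_j$ after at most $R$ applications. We end the round at the first such moment.

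**Step 3. Passing to the limit.** At the end of round $j$, choose $n_j>n_{j-1}$ with $\|x_{n_j}-y\|\le2^{-j}$. When adding the $i$th wall overall, take $\eta\le2^{-i}$, and take $N$ larger than all the $n_j$ chosen so far.

The sum of all the walls is smooth convex and is minimized at $0$. The errors converge to a sequence $e$ with $\|e\|_\omega\le1$, and for each $n$ the $n$th iterates converge to that of the limiting problem. For this problem, the $L^2$-component of $x_{n_j}$ is $z_j+o(1)$. By Lemma 2.4(ii), the iterates do not converge strongly. This contradicts the hypothesis. $\square$

**Remark 3.8.** With $\omega_n=1$, Theorem 3.7 is close to optimal. Halpern's scheme with $\alpha_n\sim1/(n\log n)$ tolerates summable errors, and its residuals on these scalar problems are $O(1/(n\log n))$. With $\omega_n=(n+1)^r$, the theorem covers every scheme that remains strongly convergent under errors of order $n^{-r}$. No such scheme has geometrically decaying residuals on all these scalar problems.

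## 4 Some applications

### 4.1 Application to zeros of sums and fixed point problems

**Theorem 4.1.** *Let $h$ have* (SC). *Let $A:H\to H$ be $\nu$-inverse strongly monotone, $B$ be maximal monotone and $S:H\to H$ be nonexpansive, with $\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$. Let $\lambda_n\in[a,b]\subset(0,2\nu)$ and $0<\gamma\le1$. Apply* (1.1) *with*
$$g_n=\tfrac\gamma2\big(x_n-SJ^B_{\lambda_n}(x_n-\lambda_nAx_n)\big).$$
*Then the iterates converge strongly to $x^*_\gamma=\lim_mP_\Omega u_m$, and*
$$\|x^*_\gamma-P_\Omega x_0\|\le\inf_m\big(\rho_m+2C^2m\gamma\big)\operatorname{dist}(x_0,\Omega).$$
*In particular, if $x_0=0$, then $x_\gamma^*$ tends to the minimum-norm element of $\Omega$ as $\gamma\to0$.*

*Proof.* The mappings $V_\lambda=J^B_\lambda(I-\lambda A)$, $\lambda\in[a,b]$, are uniformly averaged and have fixed point set $(A+B)^{-1}0$ [3]. So $T_n=I-\frac\gamma2(I-SV_{\lambda_n})$ is firmly nonexpansive. For some $c>0$ and every $p\in\Omega$,
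$$\|SV_{\lambda_n}z-p\|^2\le\|z-p\|^2-c\|z-V_{\lambda_n}z\|^2.$$
Hence $F(T_n)=\Omega$. If $\{z_n\}$ is bounded and $z_n-T_nz_n\to0$, the same inequality gives $z_n-V_{\lambda_n}z_n\to0$, and then $z_n-Sz_n\to0$.

Along a subsequence with $\lambda_n\to\lambda$, we have $V_{\lambda_n}\to V_\lambda$ uniformly on bounded sets. The demiclosedness principle now shows that $\{T_n\}$ is regular, so Theorem 3.6 applies. Finally, $\|g_k\|\le\gamma C\operatorname{dist}(x_0,\Omega)$ and $|h_k|\le2C$. Thus $\|u_m-x_0\|\le2C^2m\gamma\operatorname{dist}(x_0,\Omega)$, which gives the estimate. $\square$

As in [17, 18], suitable choices of $B$ give the corresponding statements for variational inequalities and generalized equilibrium problems. So the minimum-norm selection found in [17] is shared, in the limit of small relaxation, by every scheme with (SC).

### 4.2 Application to inertial and multistep methods

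**Theorem 4.2.** *Let $h$ be stable and have column limits. Suppose that*
$$\liminf_k|h_k|>0\qquad\text{or}\qquad\sup_n\sum_{k<n}|h_{nk}-h_k|<\infty.$$
*Then there are a smooth convex function on a Hilbert space and a starting point for which the error-free iterates do not converge strongly to a minimizer.*

*Proof.* By Theorem 3.3, it suffices to exclude (3.1). In the first case, (3.1) gives $\sum\alpha_k<\infty$. Dominated convergence then makes the limit in (3.1) equal to $0$. In the second case, that limit is $0$ because $\alpha_k\to0$ and $h_{nk}\to h_k$ for each $k$. $\square$

For example, the inertial method of Alvarez and Attouch [1] with constant inertia $0\le\vartheta<1/3$ has $h_{nk}=(1-\vartheta^{n+1-k})/(1-\vartheta)$. Their boundedness estimate uses only admissibility, so the array is stable. Since $h_k=1/(1-\vartheta)$, Theorem 4.2 applies. It applies equally to any stable multistep modification that satisfies one of its two conditions, whatever the signs of the coefficients.

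For stable schemes, the slow convergence in Theorem 3.7 occurs even without errors.

**Theorem 4.3.** *Let $h$ be stable, have column limits and satisfy* (SG). *Let $f$ be smooth convex, let $\Omega=\operatorname{argmin}f$ have an interior point, and let $x_0\notin\Omega$. For all sufficiently small $\gamma>0$, the iterates for $T_n\equiv I-\gamma\nabla f$ satisfy $\sum_n\|\nabla f(x_n)\|=\infty$.*

*Proof.* By Theorem 3.3, $h$ is anchored. Let $p$ and $r$ be as in (3.6), and let $u'=\lim u_m$. By (3.3) and Lemma 2.2(iii),
$$\|u'-x_0\|\le\sum_{k<m}|h_k|\|g_k\|+3C^2r^{-1}\varepsilon_m\|x_0-p\|^2.$$
For fixed $m$, the first term is $O(\gamma)$. Hence $u'\to x_0$ as $\gamma\to0$, and so $u'\notin\Omega$ for small $\gamma$. If $\sum\|g_n\|<\infty$, then Lemma 2.2(i) and dominated convergence give $x_n\to u'$. This contradicts (SG). $\square$

## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.* 9 (2001), pp. 3–11.

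[2] K. Aoyama, Y. Kimura and F. Kohsaka, Strong convergence theorems for strongly relatively nonexpansive sequences and applications, *J. Nonlinear Anal. Optim.* 3 (2012), pp. 67–77.

[3] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[4] H.H. Bauschke, E. Matoušková and S. Reich, Projection and proximal point methods: convergence results and counterexamples, *Nonlinear Anal.* 56 (2004), pp. 715–738.

[5] H.H. Bauschke and T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491, 2026.

[6] M.N. Bùi, H. Luo and X. Wang, The Douglas–Rachford algorithm for normal cones converges only weakly, arXiv:2610.26147, 2026.

[7] Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905, 2026.

[8] P.L. Combettes and L.E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, *SIAM J. Optim.* 27 (2017), pp. 2356–2380.

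[9] Y. Drori and M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145 (2014), pp. 451–482.

[10] FISTA converges only weakly, arXiv:2612.10287, 2026.

[11] A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.* 22 (1975), pp. 81–86.

[12] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.* 29 (1991), pp. 403–419.

[13] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), pp. 957–961.

[14] H.S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004), pp. 35–61.

[15] W.R. Mann, Mean value methods in iteration, *Proc. Amer. Math. Soc.* 4 (1953), pp. 506–510.

[16] R.T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.* 14 (1976), pp. 877–898.

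[17] P. Sunthrayuth and P. Kumam, The resolvent operator techniques with perturbations for finding zeros of maximal monotone operator and fixed point problems in Hilbert spaces, 2016.

[18] S. Takahashi, W. Takahashi and M. Toyoda, Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces, *J. Optim. Theory Appl.* 147 (2010), pp. 27–41.
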